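\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\def\cl#1{{\cal#1}}
\def\ket#1{|#1\rangle} \def\bra#1{\langle#1|}
\def\tr{\operatorname{Tr}}
\def\sech{\operatorname{sech}}
\def\R{\mathbb R}
\def\bX{{\bf X}}
\def\be{{\bf e}}
\def\qed{\hfill$\Box$\medskip}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Attainable error bounds for discrete quantum models\\ with a vector valued parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsuda and Matsumoto used differences of density matrices to bound the Mean Square Error (MSE) of unbiased estimators in non-differentiable quantum models. For a vector valued parameter, neither their bounds nor the later Barankin type refinements are attainable in general. We determine the smallest MSE of an unbiased estimator on $n$ samples, up to a factor $1+o(1)$, for every finite model at an invertible state, under a moment condition which is automatic in finite dimension. The constant is the value of an extremal problem for the Szeg\H{o} kernel of a strip. For an $m$-dimensional parameter, the new bound can exceed the best bound based on symmetric logarithmic derivatives by a factor arbitrarily close to $m/2$, and it never exceeds it by more than the factor $m$. In particular, collective measurements on many samples need not attain the Holevo bound in a discrete model.
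\end{abstract}

\section{Introduction}

A basic task of quantum statistics is to find how accurately a parameter can be estimated from $n$ copies of a state. For smooth models the first order answer is known. The MSE decreases as $1/n$, and its best coefficient is the Holevo bound (\cite{holevo,yfg,ych}). This is at most twice the bound given by the Symmetric Logarithmic Derivative (SLD), whatever the number of parameters (see \cite{tad}).

For models without derivatives, Tsuda and Matsumoto \cite{tm} proved the Quantum Hammersley-Chapman-Robbins-Kshirsagar (QHCRK) inequality, with versions for higher differences, for vector valued parameters and for many samples. Their asymptotic versions use the Right Logarithmic Derivative (RLD), and they asked for an asymptotic theory based on the SLD.

Later work has concentrated on a scalar parameter. Gessner and Smerzi \cite{gs} allowed arbitrary combinations of test points and obtained the quantum Barankin bound, which is attainable in the scalar case. Its RLD and SLD forms were evaluated for Gaussian states in \cite{reichert} and \cite{muk}. For several parameters, the observables which are best for the individual components are incompatible. The attainable error can then be written as a conic program, as was done for locally unbiased estimators in \cite{hayashi,ho,yi}. But this program acts on the space of all $n$ samples, and to our knowledge its asymptotic value for a discrete model has not been found.

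In this paper we find that value for finite models. The result is an inequality of QHCRK type which is asymptotically attained by exactly unbiased estimators. Let $\rho$ be the true state. It turns out that two states of the model interact in the limit only if they lie on one orbit of the flow $X\mapsto\rho^{it}X\rho^{-it}$. Along an orbit, optimization over measurements becomes an extremal problem for analytic functions on a strip. Paley's inequality for lacunary series then shows that the new bound can exceed the SLD, RLD and Holevo bounds by an arbitrarily large factor, already for qutrits.

Section \ref{sec:pre} recalls the known bounds. Section \ref{sec:new} states the results, and Section \ref{sec:ex} works out two examples. The proofs are collected in Section \ref{sec:proof}, and Section \ref{sec:dis} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Classical estimation theory}

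The inequality of Hammersley \cite{ham} and Chapman and Robbins \cite{cr} uses unbiasedness at two points. Barankin \cite{bar} showed that the analogous inequalities for all finite sets of test points give the smallest variance of an unbiased estimator. For a finite model and $n$ samples, the likelihood ratios of different test points become orthogonal after normalization, so the contributions of the test points add up. A vector valued parameter causes no further difficulty, since all components can be estimated from the same data. Both of these simplifications can fail for quantum models.

\subsection{Quantum estimation theory without smoothness assumptions}

Let $\{\rho_\theta;\theta\in\Theta\}$ be a family of density operators on a separable Hilbert space $\cl H$, and let $g:\Theta\to\R^m$. We fix the true value $\theta=\theta_0$ and test points $\theta_1,\dots,\theta_k$, and write
\[
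 \rho_j=\rho_{\theta_j},\qquad \rho=\rho_0,\qquad R=\rho^{\otimes n},\qquad \gamma_j=g(\theta_j)-g(\theta_0).
\]
The states $\rho_j$ are assumed to be distinct. As in \cite{tm}, we assume $\rho>0$. Matrix elements refer to an eigenbasis of $\rho$, with eigenvalues $p_\mu$.

An estimator is a POVM $M$ on $\cl H^{\otimes n}$ with values in $\R^m$. It is unbiased at $\theta_j$ if its mean under $\rho_j^{\otimes n}$ exists and equals $g(\theta_j)$. Its MSE is
\[
 V_\theta(M)=\int|x-g(\theta)|^2\,\tr R\,M(dx).
\]
A weight matrix $G\ge0$ is included by replacing $g$ with $G^{1/2}g$. Let $V_n^*$ be the infimum of $V_\theta(M)$ over estimators unbiased at $\theta_0,\dots,\theta_k$.

For hermitian operators, the SLD inner product is
\[
 \langle X,Y\rangle_\rho=\sum_{\mu,\nu}\frac{2\,\overline{X_{\mu\nu}}\,Y_{\mu\nu}}{p_\mu+p_\nu}.
\]
For a tuple $\bX=(X^1,\dots,X^m)$ put $\|\bX\|_\rho^2=\sum_l\langle X^l,X^l\rangle_\rho$. The quantum Barankin bound of \cite{gs}, summed over the components, is
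\[
 V_n^S=\sup_{a_0,\dots,a_k\in\R^m}\Big\{2\sum_j a_j\cdot\gamma_j-\Big\|\sum_j a_j\rho_j^{\otimes n}\Big\|_R^2\Big\}.
\]
The SLD inequalities of \cite[Theorems 1, 2 and 5]{tm} correspond to particular choices of the $a_j$. The Holevo bound for our constraints is
\[
 V_n^H=\inf\{{\rm Sp}\,\Re Z+{\rm Spabs}\,\Im Z\},\qquad Z_{ll'}=\tr R\,T^lT^{l'},
\]
where the $T^l$ are bounded hermitian operators with $\tr\rho_j^{\otimes n}T^l=\gamma_j^l$ for all $j$. Here Sp and Spabs denote the trace and the trace norm of an $m\times m$ matrix. The RLD bounds of \cite{tm} are relaxations of $V_n^H$. Since $Z\ge0$ implies ${\rm Spabs}\,\Im Z\le{\rm Sp}\,\Re Z$, we have
\begin{equation}\label{eq:old}
 V_n^S\le V_n^H\le V_n^*,\qquad V_n^H\le 2V_n^S .
\end{equation}

To describe $V_n^*$ itself, define for a tuple of hermitian trace class operators
\begin{equation}\label{eq:J}
 J_\rho(\bX)=\sup_{E,x}\sum_y\big\{2x_y\cdot\tr\bX E_y-|x_y|^2\tr\rho E_y\big\}
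 =\sup_E\sum_y\frac{|\tr\bX E_y|^2}{\tr\rho E_y}.
\end{equation}
Here $E$ runs over POVMs with finitely many nonzero elements, and $x_y\in\R^m$. The following facts are standard (compare \cite{bc,hayashi,ho,yi}). We include the short proof in Section \ref{sec:proof}.

\begin{proposition}\label{prop:J}
{\rm(a)} $\sqrt{J_\rho}$ is a norm on the tuples with $\|\bX\|_\rho<\infty$, and
\[
 m^{-1}\|\bX\|_\rho^2\le J_\rho(\bX)\le\|\bX\|_\rho^2 .
\]
{\rm(b)} If $c>0$ and $2x\cdot\bX\le c|x|^2\rho+\Lambda$ for all $x\in\R^m$, then $J_\rho(\bX)\le c\tr\Lambda$.\\
{\rm(c)} For every POVM $M$ on $\R^m$ for which the integrals converge absolutely,
\begin{equation}\label{eq:star}
 2\sum_ja_j\cdot\int x\tr\rho_jM(dx)-\int|x|^2\tr\rho M(dx)\le J_\rho\Big(\sum_ja_j\rho_j\Big).
\end{equation}
{\rm(d)} If the $\rho_j^{\otimes n}$ are linearly independent, then
\[
 V_n^*=\sup_a\Big\{2\sum_ja_j\cdot\gamma_j-J_R\Big(\sum_ja_j\rho_j^{\otimes n}\Big)\Big\}.
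\]
\end{proposition}

We write $X(t)=\rho^{it}X\rho^{-it}$, and use the same notation on tensor powers. The Fourier transform $\int e^{i\xi t}\sech\pi t\,dt=\sech(\xi/2)$ gives, for hermitian Hilbert-Schmidt operators $A$ and $B$,
\begin{equation}\label{eq:sech}
 \langle R^{1/4}AR^{1/4},R^{1/4}BR^{1/4}\rangle_R=\int_\R\frac{\tr A\,B(t)}{\cosh\pi t}\,dt,
 \qquad \|R^{1/4}AR^{1/4}\|_R\le\|A\|_2 .
\end{equation}
This familiar representation is applied to Barankin matrices in \cite{muk}.

\section{New inequalities for non-differentiable models}\label{sec:new}

\subsection{Orbits and their constants}

Put $A_j=\rho^{-1/4}\rho_j\rho^{-1/4}$, defined by its matrix elements, and
\[
 Q_j=\sum_{\mu,\nu}|(A_j)_{\mu\nu}|^2,\qquad
 v_j=\frac1{Q_j}\sum_{\mu,\nu}|(A_j)_{\mu\nu}|^2\Big(\log\frac{p_\mu}{p_\nu}\Big)^2 .
\]
We assume
\begin{equation}\label{eq:ass}
 Q_j<\infty,\qquad v_j<\infty\qquad(j=1,\dots,k).
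\end{equation}
This is automatic in finite dimension. In general it follows from finiteness of the RLD quantity used in \cite{tm}, because
\begin{equation}\label{eq:rld}
 \tr\rho^{-1}\rho_j^2=\sum_{\mu,\nu}|(A_j)_{\mu\nu}|^2\cosh\Big(\frac12\log\frac{p_\mu}{p_\nu}\Big).
\end{equation}

Divide $\{0,\dots,k\}$ into classes, putting $i$ and $j$ together if $\rho_i=\rho_j(t)$ for some real $t$. The numbers $Q_j$ and $v_j$ are constant on a class $O$, and we denote them by $Q_O$ and $v_O$. A class is {\it fixed} if $v_O=0$. It then consists of one state, which commutes with $\rho$. The other classes are {\it moving}. For $j\in O$ define
\[
 N_j=N_O=\begin{cases}Q_O^n&\text{if $O$ is fixed,}\\
 Q_O^n\sqrt{2\pi/(nv_O)}&\text{if $O$ is moving.}\end{cases}
\]

For each class choose a state $\rho_O$ on its orbit, and times $t_j$ with $\rho_j=\rho_O(t_j)$. For a moving class, the group $S_O=\{t;\rho_O(t)=\rho_O\}$ is closed and proper, so it is $\{0\}$ or $\ell\mathbb Z$ for some period $\ell>0$. Let
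\[
 T_O=\bigcup_{j\in O}(t_j+S_O),\qquad W_{st}=\sech\pi(s-t)\quad(s,t\in T_O).
\]
Then $W$ is a bounded positive operator on $\ell^2(T_O)$. Given vectors $a_j\in\R^m$, put $a_t=a_j$ for $t\in t_j+S_O$.

\begin{definition}\rm
Let $O$ be moving. A function $\lambda\ge0$ on $\R$ is {\it admissible} if it is $S_O$-periodic, $\int_{\R/S_O}\lambda=1$, and $\int_\R|\log\lambda(s)|\sech2\pi s\,ds<\infty$. Put
\[
 w_t(\lambda)=\exp\Big(-\int_\R\frac{\log\lambda(s)}{\cosh2\pi(s-t)}\,ds\Big),
\]
and, with the operator norm on $\ell^2(T_O)$,
\begin{equation}\label{eq:calJ}
 \cl J_O(a)=\inf_{\lambda\ {\rm admissible}}\ \max_{\be\in\R^m,\,|\be|=1}
 \Big\|W^{1/2}\,{\rm diag}\big(w_t(\lambda)\,\be\cdot a_t\big)\,W^{1/2}\Big\|^2 .
\end{equation}
For a fixed class $O=\{j\}$ put $\cl J_O(a)=|a_j|^2$. In both cases let
\[
 C_O=\sup_a\Big\{2\sum_{j\in O}a_j\cdot\gamma_j-\cl J_O(a)\Big\}.
\]
\end{definition}

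Thus $C_O=|\gamma_j|^2$ for a fixed class. For a moving class, $C_O$ depends only on the times $t_j$, the group $S_O$ and the vectors $\gamma_j$.

\subsection{Discrete case}

Our main result is the following attainable form of the QHCRK inequality.

\begin{theorem}\label{th:main}
Assume \eqref{eq:ass}. There is a sequence $\varepsilon_n\to0$, depending only on $\rho_0,\dots,\rho_k$ and $m$, such that the following holds for all large $n$ and all $g$. Every estimator $M$ unbiased at $\theta_0,\dots,\theta_k$ satisfies
\[
 V_\theta(M)\ge(1-\varepsilon_n)\sum_O\frac{C_O}{N_O},
\]
and there is an estimator $M_n$, exactly unbiased at these points, with
\[
 V_\theta(M_n)\le(1+\varepsilon_n)\sum_O\frac{C_O}{N_O}.
\]
\end{theorem}

The lower bound applies to any model and any finite set of test points. When the model is finite, we take all its points, and the theorem gives the optimal MSE.

For comparison with the known bounds, put $\overline W_{ij}=\sum_{u\in S_O}\sech\pi(t_i-t_j+u)$ for $i,j$ in a moving class, and $\overline W=1$ for a fixed class. These matrices are positive definite, as is shown below. Let
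\[
 C_O^S=\sum_{i,j\in O}(\overline W^{\,-1})_{ij}\,\gamma_i\cdot\gamma_j .
\]

\begin{theorem}\label{th:comp}
{\rm(a)} Under \eqref{eq:ass}, we have $V_n^S=(1+o(1))\sum_OC_O^S/N_O$ and
\[
 C_O^S\le C_O\le mC_O^S .
\]
If the vectors $\gamma_j$, $j\in O$, are parallel, then $C_O=C_O^S$. In particular, if no two of the states lie on one orbit, the SLD bound is asymptotically attained for every $m$.\\
{\rm(b)} For every $m$ and every $\epsilon>0$, there are a model of $2^{m-1}+1$ invertible qutrit states and a function $g$ into $\R^m$ such that
\[
 \lim_{n\to\infty}\frac{V_n^*}{V_n^S}\ge\frac m2-\epsilon,\qquad
 \liminf_{n\to\infty}\frac{V_n^*}{V_n^H}\ge\frac m4-\epsilon .
\]
\end{theorem}

\begin{remark}\rm
Since $\varepsilon_n$ does not depend on $g$, a biased estimator is covered by taking its mean as $g$. Under the bias condition of \cite[Theorem 3]{tm}, the means at $\theta_0$ and $\theta_1$ differ by at least $|\gamma_1|/3>0$. Hence $\liminf n^{-1}\log V_\theta(M_n)\ge-\log Q_1$. By \eqref{eq:rld}, this is strictly better than the exponent $-\log\tr\rho^{-1}\rho_1^2$ obtained there, unless $\rho_1$ commutes with $\rho$.

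The number $\log Q_1$ is the sandwiched R\'enyi divergence of order two, and this exponent can also be deduced from \cite{mo}. More generally, the scalar case of Theorem \ref{th:main} needs only \cite{gs}, formula \eqref{eq:sech} and Laplace's method. The new content lies in the case $m\ge2$, where we need both a different lower bound and a joint measurement attaining it.
\end{remark}

\subsection{Continuous case}

For completeness we give the SLD version of the other asymptotic inequality, \cite[Theorem 4]{tm}. It is much simpler. Let $\Theta\subset\R$, $m=1$ and $c_n\to\infty$. With $\sigma=\rho_{\theta+h/c_n}$, define
\[
 J^R=\limsup_{h\to+0}\limsup_{n\to\infty}\frac{(\tr\rho^{-1}\sigma^2)^n-1}{h^2},\qquad
 J^S=\liminf_{h\to+0}\limsup_{n\to\infty}\frac{n\|\sigma-\rho\|_\rho^2}{h^2}.
\]
The first is the information used in \cite{tm}, and $J^S\le J^R$.

\begin{proposition}\label{prop:cont}
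Suppose that $J^R<\infty$ and that $g$ has a finite right derivative $g'_+(\theta)\ne0$. Suppose also that the bias of $M_n$ at $\theta+h/c_n$ is $o(1/c_n)$ for every small $h\ge0$. Then
\[
 \liminf_{n\to\infty}c_n^2V_\theta(M_n)\ge g'_+(\theta)^2/J^S .
\]
\end{proposition}

\section{Examples}\label{sec:ex}

In both examples,
\[
 \rho=\frac16\begin{pmatrix}1&0&0\\0&2&0\\0&0&3\end{pmatrix},\qquad
 \rho_O=\frac16\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},
\]
and the model consists of $\rho$ and finitely many states $\rho_O(t_j)$. Since $2^{it}=3^{it}=1$ forces $t=0$, we have $S_O=\{0\}$ and $\overline W=W$. By Theorems \ref{th:main} and \ref{th:comp}(a), $V_n^*/V_n^S\to C_O/C_O^S$.

We use the identity
\begin{equation}\label{eq:poisson}
 2\int_\R\frac{\log\cosh2\pi s}{\cosh2\pi(s-t)}\,ds=\log(2\cosh^2\pi t).
\end{equation}
It is the Poisson formula at $t+i/4$, on the strip $0\le\Im z\le1/2$, for the harmonic function $\log(2|\cosh\pi(z-i/4)|^2)$.

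\subsection{Two states on an orbit}

Take the times $\pm d/2$ and put $c=\sech\pi d$. Let $a_\pm=(\alpha,\pm\beta)$. The proof of Lemma \ref{lem:hardy} below shows that $\cl J_O(a)$ is the infimum of the masses of the densities satisfying the linear inequality \eqref{eq:dual}. That inequality is invariant under reflection here, so it suffices to consider even $\lambda$.

For even $\lambda$ the two weights have a common value $w$, and $\log w^2=-\int\lambda_*\log\lambda$, where
\[
 \lambda_*(s)=\sum_\pm\sech2\pi(s\pm d/2)
 =\frac{2\cosh\pi d\,\cosh2\pi s}{\cosh2\pi(s-d/2)\cosh2\pi(s+d/2)}.
\]
By Gibbs' inequality the minimum is at $\lambda=\lambda_*$, and \eqref{eq:poisson} gives $w^2=2/(1+c)$. For $\be=(\cos\phi,\sin\phi)$, the norm in \eqref{eq:calJ} is
\[
 w\Big(|\alpha\cos\phi|+\sqrt{c^2\alpha^2\cos^2\phi+(1-c^2)\beta^2\sin^2\phi}\,\Big).
\]
Maximization over $\phi$ yields
\[
 \cl J_O(a)=\begin{cases}2(1+c)\alpha^2&\text{if }(1-c)\beta^2\le c\alpha^2,\\[4pt]
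 \dfrac{2(1-c)(1-c^2)\beta^2(\alpha^2+\beta^2)}{(1-c^2)\beta^2-c^2\alpha^2}&\text{otherwise.}\end{cases}
\]
For $\gamma_\pm=(1,\pm q)$ with $q>0$, symmetry and concavity give $C_O=\max_{\alpha,\beta}\{4(\alpha+q\beta)-\cl J_O(a)\}$. Restricting to $(1-c)\beta^2=c\alpha^2$, we find
\[
 C_O\ge\frac2{1+c}\Big(1+q\sqrt{\frac c{1-c}}\Big)^2,\qquad\text{whereas}\qquad
 C_O^S=\frac2{1+c}+\frac{2q^2}{1-c}.
\]
So for small $q$, the SLD bound is not attained even in a model of three states.

\subsection{A lacunary model}

We prove Theorem \ref{th:comp}(b). Put $\zeta_j=\tanh\pi t_j$ and $c_j=\sech\pi t_j$. Then
\[
 W_{ij}=\frac{c_ic_j}{1-\zeta_i\zeta_j}=(UU^\dagger)_{ij},\qquad U_{jp}=c_j\zeta_j^p\quad(p=0,1,2,\dots).
\]
For $\lambda(s)=2\sech2\pi s$, formula \eqref{eq:poisson} gives $w_{t_j}(\lambda)=1/c_j$. Also $\|W^{1/2}DW^{1/2}\|=\|U^\dagger DU\|$ for every $D$. With $h_p=\sum_jc_j\zeta_j^pa_j\in\R^m$, it follows that
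\begin{equation}\label{eq:hankel}
 \cl J_O(a)\le\max_{|\be|=1}\big\|(\be\cdot h_{p+q})_{p,q\ge0}\big\|^2,\qquad
 \sum_{i,j}W_{ij}\,a_i\cdot a_j=\sum_p|h_p|^2 .
\end{equation}

Take $k=2^{m-1}$ and $\zeta_j=\eta j$ for $j=1,\dots,k$, with $\eta>0$ small. By solving a Vandermonde system, choose the $a_j$ so that $h_p$ is the $l$-th unit vector when $p=2^{l-1}-1$, $1\le l\le m$, and $h_p=0$ for the other $p<k$. Then $a_j=O(\eta^{1-k})$, so $\sum_{p\ge k}|h_p|=O(\eta)$. These last terms change the Hankel norm by $O(\eta)$.

The remaining matrix has norm at most $\sqrt2$. This is a form of Paley's inequality (\cite{paley,fournier}), and we recall a proof. Let $\Gamma_l$ be the matrix of size $2^{l-1}$ formed by the antidiagonals carrying $e_1,\dots,e_l$, where $\be=(e_1,\dots,e_m)$. After reversing the second half of the basis, $\Gamma_{l+1}$ becomes
\[
 \begin{pmatrix}\Gamma_l&e_{l+1}I\\ e_{l+1}I&0\end{pmatrix}.
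\]
Hence $\|\Gamma_{l+1}\|^2=\|\Gamma_l\|\|\Gamma_{l+1}\|+e_{l+1}^2$, which implies $\|\Gamma_{l+1}\|^2\le\|\Gamma_l\|^2+2e_{l+1}^2$. So $\|\Gamma_m\|^2\le2$.

Thus $\cl J_O(a)\le2+O(\eta)$. Define $g$ by $\gamma_i=\sum_jW_{ij}a_j$. By \eqref{eq:hankel}, $C_O^S=\sum_ja_j\cdot\gamma_j\ge m$. Using the multiples of $a$ in the definition of $C_O$, we obtain
\[
 \frac{C_O}{C_O^S}\ge\frac{C_O^S}{\cl J_O(a)}\ge\frac m{2+O(\eta)}.
\]
The assertion about $V_n^H$ follows from \eqref{eq:old}. \qed

\section{Proofs}\label{sec:proof}

Put $A_O=\rho^{-1/4}\rho_O\rho^{-1/4}$ and
\[
 Y_j=\frac{A_j^{\otimes n}}{\sqrt{N_j}},\qquad Y_O=\frac{A_O^{\otimes n}}{\sqrt{N_O}},\qquad
 \bX_n(a)=\sum_j\frac{a_j\rho_j^{\otimes n}}{\sqrt{N_j}}=R^{1/4}\Big(\sum_ja_jY_j\Big)R^{1/4}.
\]
For a fixed class $O=\{j\}$ we write $a_O=a_j$. The main step is to prove
\begin{equation}\label{eq:limit}
 \lim_{n\to\infty}J_R(\bX_n(a))=\sum_O\cl J_O(a).
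\end{equation}
After proving Proposition \ref{prop:J}, we prepare three lemmas for this.

\subsection{Proof of Proposition \ref{prop:J}}

(a) By the second expression in \eqref{eq:J}, $\sqrt{J_\rho}$ is a supremum of seminorms, and
\[
 \max_lJ_\rho(X^l)\le J_\rho(\bX)\le\sum_lJ_\rho(X^l).
\]
It suffices to show $J_\rho(X)=\|X\|_\rho^2$ for one operator. The operator $T=\sum x_yE_y$ satisfies $T^2\le\sum x_y^2E_y$, with equality for a projective measurement. Moreover,
\[
 2\tr XT-\tr\rho T^2=\sum_{\mu,\nu}\Big(2\Re\,\overline{X_{\mu\nu}}T_{\mu\nu}-\frac{p_\mu+p_\nu}2|T_{\mu\nu}|^2\Big)\le\|X\|_\rho^2 .
\]
Finite sections of the matrix $2X_{\mu\nu}/(p_\mu+p_\nu)$ approach equality.

(b) Replacing $x$ by $x/c$ gives $2x\cdot\bX-|x|^2\rho\le c\Lambda$. Insert this in \eqref{eq:J}.

(c) Approximate $x$ by simple functions of norm at most $|x|$, and use dominated convergence.

(d) We may take $n=1$ in the notation. For arbitrary $\gamma\in(\R^m)^{k+1}$, let $F(\gamma)$ be the infimum of $\sum|x_y|^2\tr\rho E_y$ over finite POVMs with $\sum x_y\tr\rho_jE_y=\gamma_j$ for all $j$. Mixing of measurements shows that $F$ is convex.

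It is also finite. Indeed, linear independence gives hermitian $T^l$ of finite rank with $\tr\rho_jT^l=\gamma_j^l$. We can choose $l$ at random and report the outcome of $mT^l$ on the $l$-th axis.

The Legendre transform of $F$ at $2a$ is $J_\rho(\sum a_j\rho_j)$. A finite convex function equals its double transform, so $F(\gamma)$ is the stated supremum. By (c), POVMs with infinitely many outcomes do no better. \qed

\subsection{An extremal problem on a strip}

Fix a moving class and vectors $a_j$, and omit the subscript $O$. Let $\cl P$ be the space of functions which are continuous on the strip $0\le\Im z\le1/2$, holomorphic inside, and $O(e^{-|z|})$. For $x\in\R^m$ and $\psi\in\cl P$ put
\[
 D(x,\psi)=2\sum_{t\in T}(x\cdot a_t)\,|\psi(t+i/4)|^2-|x|^2\int_\R|\psi(t+i/2)|^2dt .
\]

\begin{lemma}\label{lem:hardy}
{\rm(a)} For every $\eta>0$ there is an $S$-periodic $\lambda\ge0$ with $\int_{\R/S}\lambda\le\cl J(a)+\eta$ such that
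\begin{equation}\label{eq:dual}
 D(x,\psi)\le\int_\R|\psi(t)|^2\lambda(t)\,dt\qquad(x\in\R^m,\ \psi\in\cl P).
\end{equation}
{\rm(b)} Let $\cl U$ be the supremum of $\sum_\alpha D(x_\alpha,\psi_\alpha)$ over finite families satisfying
\begin{equation}\label{eq:primal}
 \sum_\alpha\sum_{u\in S}|\psi_\alpha(t+u)|^2\le1\qquad(t\in\R).
\end{equation}
Then $\cl U\ge\cl J(a)$.
\end{lemma}

\noindent{\bf Proof.}
The map $\zeta=\tanh\pi(z-i/4)$ takes the strip to the unit disc. We use four classical facts (\cite{duren,hoffman}).
\begin{itemize}
\item Every boundary modulus with integrable logarithm is that of an outer function.
\item An outer function times a bounded holomorphic function lies in $H^2$ if its boundary values are square integrable (Smirnov).
\item The polynomial multiples of an outer function in $H^2$ are dense in $H^2$ (Beurling).
\item For a compact null set $K$ of the circle, there is $\varphi$ in the disc algebra with $\varphi=1$ on $K$ and $|\varphi|<1$ elsewhere on the closed disc (Fatou).
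\end{itemize}

The space $H^2$ of the strip consists of the functions $\Psi(z)=(2\pi)^{-1/2}\int f(\xi)e^{i\xi(z-i/4)}d\xi$ with
\[
 \|\Psi\|^2=\int\big(|\Psi(t)|^2+|\Psi(t+i/2)|^2\big)dt=\int2\cosh(\xi/2)|f(\xi)|^2d\xi<\infty .
\]
It is the image of $H^2$ of the disc under multiplication by $\sech\pi(z-i/4)=(1-\zeta^2)^{1/2}$. Its reproducing kernel on the middle line is $\frac12\sech\pi(s-t)$. Thus the map $\cl E\Psi=(\sqrt2\,\Psi(t+i/4))_{t\in T}$ satisfies $\cl E\cl E^\dagger=W$.

Let $\lambda$ be admissible, $c>0$, and $x=|x|\be\ne0$. Let $\Phi$ be the outer function with $|\Phi|^2=c\lambda$ on the lower edge and $|\Phi|^2=|x|^2$ on the upper edge. Harmonic measure at $t+i/4$ has density $\sech2\pi(s-t)$ on each edge, so
\[
 |\Phi(t+i/4)|^2=|x|\sqrt c\,/w_t(\lambda).
\]
By Smirnov's theorem, $\Phi\cl P\subset H^2$. By Beurling's theorem this subspace is dense, since $\cl P$ contains $(1-\zeta^2)^{1/2}$ times every polynomial in $\zeta$. In terms of $\Psi=\Phi\psi$, inequality \eqref{eq:dual} for $c\lambda$ reads
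\[
 \big\langle\cl E\Psi,\,{\rm diag}(w_t(\lambda)\,\be\cdot a_t)\,\cl E\Psi\big\rangle\le\sqrt c\,\|\Psi\|^2 .
\]
Both $\be$ and $-\be$ occur. Therefore $c\lambda$ satisfies \eqref{eq:dual} if and only if $c$ is at least the maximum in \eqref{eq:calJ}. This proves (a).

For (b) we may assume $\cl U<\infty$. The pairs
\[
 \Big(\sum_{\alpha,u}|\psi_\alpha(\cdot+u)|^2,\ \sum_\alpha D(x_\alpha,\psi_\alpha)\Big),
\]
taken over all finite families, form a convex cone in $C_0(\R/S)\times\R$. It is disjoint from the open convex cone $\{(f,d);\,d>\cl U\|f\|_\infty\}$. The theorems of Hahn-Banach and Riesz give a real measure on $\R/S$, of total variation at most $\cl U$, whose integral of $f$ is at least $d$ on the first cone. Let $\Lambda$ be its total variation measure, lifted periodically to $\R$. Then $D(x,\psi)\le\int|\psi|^2d\Lambda$ for all $x$ and $\psi$.

Let $K\subset\R$ be compact and null, with Fatou function $\varphi$. Apply the last inequality to $(1-\varphi^N)\psi$ and let $N\to\infty$. Dominated convergence gives $D(x,\psi)\le\int_{\R\setminus K}|\psi|^2d\Lambda$. By regularity, \eqref{eq:dual} holds for the density of the absolutely continuous part of $\Lambda$.

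Adding $\eta\sum_{u\in S}\sech\pi(t+u)$ to this density, we get a positive multiple of an admissible function. It has mass at most $\cl U+\eta$ and satisfies \eqref{eq:dual}. The equivalence above gives $\cl J(a)\le\cl U+\eta$. \qed

\subsection{Overlaps of tensor powers}

\begin{lemma}\label{lem:lap}
If $O$ is moving and $f$ is continuous and $O(e^{-|t|})$, then
\[
 \lim_{n\to\infty}\int f(t)\tr Y_jY_O(t)\,dt=\begin{cases}\sum_{u\in S_O}f(t_j+u)&(j\in O),\\0&(j\notin O).\end{cases}
\]
If $O$ is fixed, then $\tr Y_jY_O$ equals $1$ for $j\in O$ and tends to $0$ otherwise.
\end{lemma}

\noindent{\bf Proof.}
The operators $F=A_O/\sqrt{Q_O}$ and $F'=A_j/\sqrt{Q_j}$ are positive and have Hilbert-Schmidt norm one. Hence
\[
 0\le\phi(t):=\tr F'F(t)=1-\tfrac12\|F'-F(t)\|_2^2 .
\]
If $\phi(t)=1$, then $\rho_j$ and $\rho_O(t)$ are proportional, hence equal. Further, $\tr Y_jY_O(t)$ is $\phi(t)^n$ times a factor $O(\sqrt n)$. For $j\in O$ the factor is $1$ in the fixed case and $\sqrt{nv_O/2\pi}$ in the moving case. The assertion for fixed classes follows.

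Let $O$ be moving. By \eqref{eq:ass}, $\tr FF(t)=1-v_Ot^2/2+o(t^2)$. So there is $r>0$ with $\|F(s)-F(t)\|_2\ge\frac12\sqrt{v_O}|s-t|$ for $|s-t|\le r$. On any closed interval of length $r$, let $t^*$ minimize $\|F'-F(t)\|_2$. On that interval $\|F'-F(t)\|_2\ge\frac12\|F(t)-F(t^*)\|_2$, whence
\[
 \phi(t)^n\le\exp(-nv_O(t-t^*)^2/32).
\]
The integrals of $\sqrt n\,\phi^n$ over such intervals are thus uniformly bounded, and large $|t|$ may be neglected uniformly in $n$. On a compact interval, $\phi^n$ is exponentially small away from the points where $\phi=1$. Such points exist only for $j\in O$, and then they form $t_j+S_O$. Laplace's method at each of them gives the result. \qed

By \eqref{eq:sech} and Lemma \ref{lem:lap},
\begin{equation}\label{eq:gram}
 \lim_{n\to\infty}\|\bX_n(a)\|_R^2=\sum_O\sum_{i,j\in O}\overline W_{ij}\,a_i\cdot a_j .
\end{equation}
This form is positive definite. Indeed, if $S_O=\{0\}$, the term of $O$ is
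\[
 \frac1{2\pi}\int\Big|\sum_{j\in O}a_je^{i\xi t_j}\Big|^2\sech(\xi/2)\,d\xi .
\]
If $S_O=\ell\mathbb Z$, Poisson summation replaces $(2\pi)^{-1}\int d\xi$ by $\ell^{-1}\sum_{\xi\in2\pi\mathbb Z/\ell}$. In both cases the $t_j$ are distinct modulo $S_O$, so the exponentials are linearly independent.

\subsection{Measuring the position on an orbit}

The next lemma connects the strip with operators on $\cl H^{\otimes n}$. It is used for both inequalities in \eqref{eq:limit}. Let $\delta>0$ be smaller than all the periods, and put
\[
 Y_O^\delta=\frac1\delta\int_0^\delta Y_O(t)\,dt .
\]
For each moving class, let $\kappa_O\ge0$ be an integrable function with $\sum_{u\in S_O}\kappa_O(t+u)\le1$, and put $\cl K_O(B)=\int\kappa_O(t)B(t)\,dt$. For a fixed class put $\cl K_O(B)=B$.

\begin{lemma}\label{lem:clock}
Let $\eta>0$. For all large $n$ there are finitely many numbers $b_{O,r}>0$ and positive rank one operators $B_{O,r}$, commuting with $R$ when $O$ is fixed, such that
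\begin{gather}
 \sum_{O,r}\cl K_O(B_{O,r})\le(1+\eta)I,\label{eq:c1}\\
 \sum_rb_{O,r}^2\tr B_{O,r}\le1+\eta,\label{eq:c2}\\
 \|Z_O-Y_O^\delta\|_2\le\eta,\qquad\text{where }Z_O=\sum_rb_{O,r}B_{O,r}.\label{eq:c3}
\end{gather}
\end{lemma}

\noindent{\bf Proof.}
Let $\epsilon>0$ be small. Constants in $O(\epsilon)$ depend only on $\delta$ and $k$. Put $\delta_O=\delta$ for moving classes and $\delta_O=1$ for fixed ones.

\smallskip
{\bf Step 1.} Consider the states $\tau_O=A_O^2/Q_O$. By taking square roots, $\tau_O(s)=\tau_{O'}(s')$ holds only if $\rho_O(s)=\rho_{O'}(s')$. Choose $L$ with $\int_{|t|>L}\kappa_O\le\epsilon$ for all moving $O$.

For a finite rank spectral projection $P$ of $\rho$, put $d(\omega,\omega')=\|P(\omega-\omega')P\|_1$. This pseudometric is invariant under the flow. As $P$ increases, it converges to the trace distance uniformly on the orbits of the $\tau_O$. By compactness, we can choose $P$ and $r_0>0$ such that, for $|s|,|s'|\le L+\delta$, the inequality
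\[
 d(\tau_O(s),\tau_{O'}(s'))<2r_0
\]
implies $O=O'$ and, for a moving class, ${\rm dist}(s-s',S_O)<\epsilon$. Define
\[
 f_O(\omega)=\max\Big\{0,\ 1-r_0^{-1}\min_{0\le s\le\delta}d(\omega,\tau_O(s))\Big\}.
\]

Fix a state $\omega$. If $f_O(\omega(-t))>0$ with $|t|\le L$, then $d(\omega,\tau_O(t+s))<r_0$ for some $s\in[0,\delta]$. This can happen for at most one class. If that class is moving, all such $t$ lie, modulo $S_O$, in one interval of length $\delta+2\epsilon$. The integral of $\kappa_O$ over them is then at most $\delta+2\epsilon$. Hence, for every state $\omega$,
\begin{equation}\label{eq:f}
 \sum_{O\ \rm moving}\frac1\delta\int\kappa_O(t)f_O(\omega(-t))\,dt+\sum_{O\ \rm fixed}f_O(\omega)\le1+O(\epsilon).
\end{equation}

{\bf Step 2.} The algebra $\cl A=\cl L(P\cl H)\oplus\mathbb C(I-P)$ is finite dimensional and invariant under the flow. Take a finite POVM in $\cl A$ whose statistics determine $P\omega P$, and apply it to $l$ samples. Linear inversion of the frequencies gives a hermitian $\hat\omega$ for which the mean of $d(\hat\omega,\omega)$ is $O(l^{-1/2})$, uniformly in $\omega$.

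Weight the elements of the product POVM by $f_O(\hat\omega)$ and add them. Since $f_O$ is Lipschitz, for a large fixed $l$ we obtain $F_O\in\cl A^{\otimes l}$ with
\[
 0\le F_O\le I,\qquad|\tr\omega^{\otimes l}F_O-f_O(\omega)|\le\epsilon\quad\text{for all states }\omega .
\]
For a fixed class $f_O$ is invariant, so we may replace $F_O$ by its time average. It then commutes with $\rho^{\otimes l}$.

Let $E_O$ be the average of $F_O\otimes I$ over the permutations of the $n$ samples. We use the finite quantum de Finetti theorem \cite{ckmr}: for fixed $l$ and fixed finite dimension, the $l$-sample marginal of every permutation invariant state is within $O(1/n)$, in trace norm, of a mixture of states $\omega^{\otimes l}$. It applies to $\cl A$, represented on $P\cl H\oplus\mathbb C$ (or on $\cl H$ if $P=I$). The largest eigenvalue of a permutation invariant operator is attained on a permutation invariant state. So \eqref{eq:f} gives, for large $n$,
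\begin{equation}\label{eq:E}
 \sum_O\delta_O^{-1}\cl K_O(E_O)\le(1+O(\epsilon))I .
\end{equation}

{\bf Step 3.} Fix $O$ and write $X=Y_O^\delta$, $E=E_O$. We claim that
\begin{equation}\label{eq:X}
 \delta_O\tr X^2\to1,\qquad\limsup_{n\to\infty}\delta_O\tr X^2(I-E)\le\epsilon .
\end{equation}
For a fixed class this is immediate from $X^2=\tau_O^{\otimes n}$. For a moving class, the first limit is Lemma \ref{lem:lap} applied to a triangular function. By permutation invariance of $X$,
\[
 \tr X^2(I-E)=\frac1{\delta^2}\int_0^\delta\!\!\int_0^\delta\chi(s,t)\,\frac{Q_O^l\,(\tr A_O(s)A_O(t))^{n-l}}{N_O}\,ds\,dt,
\]
where $\chi(s,t)=Q_O^{-l}\tr(A_O(s)A_O(t))^{\otimes l}(I-F_O)$. The function $\chi$ is continuous and independent of $n$, and $|\chi(t,t)|\le\epsilon$ on $[0,\delta]$. By Lemma \ref{lem:lap} for $n-l$ samples, the other factor concentrates on the diagonal. It is nonnegative, and its total mass tends to $\delta$. This proves \eqref{eq:X}.

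Write $X=\sum_rx_rP_r$ with $x_r>0$ and orthogonal rank one projections $P_r$. For a fixed class choose them to commute with $R$. Put
\[
 B_{O,r}=\delta_O^{-1}EP_rE,\qquad b_{O,r}=\delta_Ox_r,
\]
discarding zero operators. Then $\sum_rB_{O,r}\le E/\delta_O$, so \eqref{eq:E} gives \eqref{eq:c1}. Next, $\sum_rb_{O,r}^2\tr B_{O,r}\le\delta_O\tr X^2$ gives \eqref{eq:c2}. Finally $Z_O=EXE$, and
\[
 \|EXE-X\|_2\le2\|(I-E)X\|_2\le2\big(\tr X^2(I-E)\big)^{1/2}.
\]
For small $\epsilon$ this is below $\eta/2$. Keeping a sufficiently large finite set of indices $r$, we obtain \eqref{eq:c3}. \qed

\subsection{The upper bound in \eqref{eq:limit}}

Let $\epsilon,\delta,\eta$ be small. For a moving class put
\[
 \chi_O(z)=c_Oe^{-\epsilon(z-i/4)^2},\qquad\kappa_O(t)=c_O^2e^{-2\epsilon t^2},
\]
with $c_O>0$ determined by $\sup_t\sum_{u\in S_O}\kappa_O(t+u)=1$. Then $|\chi_O|^2$ equals $\kappa_O$ on the middle line and $e^{\epsilon/8}\kappa_O$ on both edges. Also $\beta_j:=\sum_{u\in S_O}\kappa_O(t_j+u)$ tends to $1$ as $\epsilon\to0$. Take $\lambda_O$ from Lemma \ref{lem:hardy}(a) and the operators from Lemma \ref{lem:clock}.

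Let $B=B_{O,r}=\ket\xi\bra\xi$ and $b=b_{O,r}$. For any vector $\varphi$, the function $\psi(z)=\chi_O(z)\bra\xi R^{-iz}\ket\varphi$ lies in $\cl P$, and
\[
 |\psi(t+iy)|^2=|\chi_O(t+iy)|^2\bra\varphi R^yB(t)R^y\ket\varphi .
\]
Apply \eqref{eq:dual} with $x/b$ in place of $x$, and multiply by $b^2$. Since $\varphi$ is arbitrary,
\begin{multline*}
 2\sum_{t\in T_O}(x\cdot a_t)\kappa_O(t)\,b\,R^{1/4}B(t)R^{1/4}\\
 \le e^{\epsilon/8}\Big(|x|^2R^{1/2}\cl K_O(B)R^{1/2}+b^2\int\kappa_O(t)\lambda_O(t)B(t)\,dt\Big).
\end{multline*}
For a fixed class, $B$ commutes with $R$, and the scalar inequality of the means gives
\[
 2(x\cdot a_O)\,b\,R^{1/4}BR^{1/4}\le|x|^2R^{1/2}BR^{1/2}+|a_O|^2b^2B .
\]
Sum these inequalities over $O$ and $r$. The left side is $2x\cdot\bX'$, where
\[
 \bX'=R^{1/4}\Big(\sum_{O\ \rm moving}\sum_{t\in T_O}a_t\kappa_O(t)Z_O(t)+\sum_{O\ \rm fixed}a_OZ_O\Big)R^{1/4}.
\]
We have $\int_\R\kappa_O\lambda_O\le\int_{\R/S_O}\lambda_O$. So \eqref{eq:c1}, \eqref{eq:c2} and Proposition \ref{prop:J}(b) give
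\begin{equation}\label{eq:up}
 J_R(\bX')\le e^{\epsilon/4}(1+\eta)^2\sum_O(\cl J_O(a)+\eta).
\end{equation}

It remains to compare $\bX'$ with $\bX_n(a)$. By \eqref{eq:c3}, the coefficient of $a_j$ inside the parentheses is within $\eta$ of $\beta_jY_O^\delta(t_j)$ in Hilbert-Schmidt norm. For a fixed class it is within $\eta$ of $Y_j$. For a moving class, \eqref{eq:sech} and Lemma \ref{lem:lap} show that
\[
 \|R^{1/4}(Y_O(s)-Y_O)R^{1/4}\|_R^2\to2\sum_{u\in S_O}\big(\sech\pi u-\sech\pi(u+s)\big).
\]
The convergence is bounded in $s$, because the norm is invariant under the flow. The limit tends to $0$ with $s$.

Averaging over $s\in[0,\delta]$ and using \eqref{eq:sech} and \eqref{eq:gram}, we conclude that $\limsup_n\|\bX'-\bX_n(a)\|_R$ tends to $0$ as $\epsilon,\delta,\eta\to0$. Proposition \ref{prop:J}(a) and \eqref{eq:up} now give
\[
 \limsup_{n\to\infty}J_R(\bX_n(a))\le\sum_O\cl J_O(a).
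\]

\subsection{The lower bound in \eqref{eq:limit}}

For each moving class take a finite family $(x_\alpha,\psi_\alpha)$ satisfying \eqref{eq:primal}. Apply Lemma \ref{lem:clock} with $\kappa_O(t)=\sum_\alpha|\psi_\alpha(t)|^2$. Let
\[
 f_\alpha(\xi)=\frac1{\sqrt{2\pi}}\int\psi_\alpha(t)e^{-i\xi t}dt,\qquad G_{\alpha,s}=f_\alpha(-\log R-s)\quad(s\in\R).
\]
The operators $G_{\alpha,s}$ are bounded. By Cauchy's theorem, the Fourier transform of $\psi_\alpha(\cdot+iy)$ is $e^{-y\xi}f_\alpha(\xi)$. For a positive trace class $B$ and $0\le y\le1/2$, we claim that
\begin{equation}\label{eq:planch}
 \int e^{2ys}R^yG_{\alpha,s}BG_{\alpha,s}^\dagger R^y\,ds=\int|\psi_\alpha(t+iy)|^2B(t)\,dt .
\end{equation}
Indeed, let $e^{-h_\mu}$ be the eigenvalues of $R$. The $(\mu,\nu)$ element on the left is $B_{\mu\nu}$ times
\[
 \int e^{-y(h_\mu-s)}f_\alpha(h_\mu-s)\,e^{-y(h_\nu-s)}\overline{f_\alpha(h_\nu-s)}\,ds
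 =\int|\psi_\alpha(t+iy)|^2e^{-i(h_\mu-h_\nu)t}dt,
\]
by Plancherel's theorem. The integrand on the left of \eqref{eq:planch} is positive, so summing the diagonal also shows convergence in trace norm.

Define a POVM $M$ as follows.
\begin{itemize}
\item For a moving class, the element $(1+\eta)^{-1}G_{\alpha,s}B_{O,r}G_{\alpha,s}^\dagger\,ds$ has the value $b_{O,r}e^{s/2}x_\alpha$.
\item For a fixed class, the element $(1+\eta)^{-1}B_{O,r}$ has the value $b_{O,r}p^{-1/2}a_O$, where $RB_{O,r}=pB_{O,r}$.
\end{itemize}
By \eqref{eq:planch} with $y=0$ and by \eqref{eq:c1}, these elements add up to at most $I$. The remainder is given the value $0$.

By \eqref{eq:planch} with $y=1/2$ and by \eqref{eq:c2},
\begin{equation}\label{eq:second}
 \int|x|^2\tr RM(dx)\le\sum_{O\ \rm moving}\sum_\alpha|x_\alpha|^2\int|\psi_\alpha(t+i/2)|^2dt+\sum_{O\ \rm fixed}|a_O|^2 .
\end{equation}
Put $q_\alpha(t)=|\psi_\alpha(t+i/4)|^2$. By \eqref{eq:planch} with $y=1/4$, the means converge absolutely, and
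\begin{multline}\label{eq:first}
 \frac{1+\eta}{\sqrt{N_j}}\int x\tr\rho_j^{\otimes n}M(dx)\\
 =\sum_{O\ \rm moving}\sum_\alpha x_\alpha\int q_\alpha(t)\tr Y_jZ_O(t)\,dt+\sum_{O\ \rm fixed}a_O\tr Y_jZ_O .
\end{multline}

For a fixed class $Z_O$ is invariant, so its term is also an integral of the first kind, with $q(t)=\sech\pi t$. Replacing $Z_O$ by $Y_O^\delta$ changes each such integral by at most $\eta\|\int q(t)Y_j(-t)\,dt\|_2$. The square of this norm is the integral of $\tr Y_jY_j(t)$ against the autocorrelation of $q$, which is $O(e^{-|t|})$. By Lemma \ref{lem:lap}, it is bounded independently of $n$, $\delta$ and $\eta$.

After this replacement, apply Lemma \ref{lem:lap} to the functions $\delta^{-1}\int_0^\delta q_\alpha(t-s)\,ds$. As $n\to\infty$ and then $\delta\to0$, the right side of \eqref{eq:first} tends to $\sum_\alpha x_\alpha\sum_{u\in S_O}q_\alpha(t_j+u)$ if the class $O$ of $j$ is moving, and to $a_j$ if it is fixed. Insert this and \eqref{eq:second} in \eqref{eq:star}, with the coefficients $a_j/\sqrt{N_j}$, and let $\eta\to0$. We obtain
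\[
 \liminf_{n\to\infty}J_R(\bX_n(a))\ge\sum_{O\ \rm moving}\sum_\alpha D(x_\alpha,\psi_\alpha)+\sum_{O\ \rm fixed}|a_O|^2 .
\]
By Lemma \ref{lem:hardy}(b), the supremum of the right side is at least $\sum_O\cl J_O(a)$. This completes the proof of \eqref{eq:limit}.

\subsection{Proofs of Theorem \ref{th:main} and Theorem \ref{th:comp}(a)}

By \eqref{eq:gram}, the $\rho_j^{\otimes n}$ are linearly independent for large $n$. By \eqref{eq:gram} and Proposition \ref{prop:J}(a), the norms $a\mapsto J_R(\bX_n(a))^{1/2}$ are then equivalent to the Euclidean norm, with constants independent of $n$. So the convergence in \eqref{eq:limit} is uniform on the unit sphere, and the limit is bounded away from zero there. By homogeneity,
\[
 J_R(\bX_n(a))=(1+o(1))\sum_O\cl J_O(a)\qquad\text{uniformly in }a .
\]
Proposition \ref{prop:J}(d) gives
\[
 V_n^*=\sup_a\Big\{2\sum_j\frac{a_j\cdot\gamma_j}{\sqrt{N_j}}-J_R(\bX_n(a))\Big\}=(1+o(1))\sum_O\frac{C_O}{N_O},
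\]
uniformly in $g$. Since $V_n^*$ is an infimum over exactly unbiased estimators, both assertions of Theorem \ref{th:main} follow. When all $\gamma_j$ vanish, a constant estimator has zero error.

The same argument with \eqref{eq:gram} in place of \eqref{eq:limit} gives the formula for $V_n^S$. Taking the limit in Proposition \ref{prop:J}(a), we get
\[
 \frac1m\sum_{i,j\in O}\overline W_{ij}\,a_i\cdot a_j\le\cl J_O(a)\le\sum_{i,j\in O}\overline W_{ij}\,a_i\cdot a_j ,
\]
and hence $C_O^S\le C_O\le mC_O^S$.

If the $a_j$ are parallel, the right inequality is an equality, by the case $m=1$. By \eqref{eq:J} and \eqref{eq:limit}, projecting all $a_j$ orthogonally onto a line does not increase $\cl J_O$. So if the $\gamma_j$ lie on a line through the origin, the supremum defining $C_O$ may be restricted to that line, and $C_O=C_O^S$. \qed

\subsection{Proof of Proposition \ref{prop:cont}}

Let $A=\rho^{-1/4}\sigma\rho^{-1/4}$, $Q=\tr A^2$ and $A'=A-\rho^{1/2}$. Since $\tr\rho^{1/2}A=1$, we have $\tr AA(t)=1+y(t)$, where $y(t)=\tr A'A'(t)$ and $|y(t)|\le Q-1$. By \eqref{eq:sech} and the binomial theorem,
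\[
 \|\sigma^{\otimes n}-R\|_R^2=\int\frac{(1+y(t))^n-1}{\cosh\pi t}\,dt\le n\|\sigma-\rho\|_\rho^2+Q^n-1-n(Q-1).
\]
With $u=Q^n-1$, the remainder is at most $u-\log(1+u)\le u^2/2$. By \eqref{eq:rld} and $J^R<\infty$, we have $\limsup_nu=O(h^2)$.

The means of $M_n$ at $\theta+h/c_n$ and at $\theta$ differ by $(hg'_+(\theta)+o(1))/c_n$. Proposition \ref{prop:J}(a) and (c) therefore give
\[
 \liminf_{n\to\infty}c_n^2V_\theta(M_n)\ge\frac{h^2g'_+(\theta)^2}{\limsup_nn\|\sigma-\rho\|_\rho^2+O(h^4)}.
\]
Let $h\to+0$ along a sequence realizing $J^S$. \qed

\section{Discussions}\label{sec:dis}

For finite models, we have obtained an inequality of QHCRK type which is asymptotically attained for any number of parameters. Different orbits contribute additively, as different test points do in the classical theory. Incompatibility of measurements survives only within an orbit, and there it can cost a factor of order $m$. For smooth models the corresponding cost is at most two.

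The use of harmonic measure on a strip together with the flow $\rho^{it}$ is familiar from trace inequalities (\cite{sbt}). The use of outer functions in Lemma \ref{lem:hardy} follows the classical solution of Szeg\H{o}'s extremal problem. Lemma \ref{lem:clock} and the measurement built from \eqref{eq:planch} show that these tools lose nothing in the present problem.

As with other bounds of Barankin type, the optimal estimator is unbiased on the whole finite model but is tuned to the point at which the error is evaluated. For an infinite discrete model, our lower bound holds for every finite set of test points satisfying \eqref{eq:ass}, but we have not proved attainability. We have also not estimated $\varepsilon_n$. Finally, the supremum of $C_O/C_O^S$ lies between $m/2$ and $m$, and its exact value is open.

\end{document}
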